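\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\reals}{{\mathbb R}}
\newcommand{\symm}{{\mathbf S}}
\newcommand{\perm}{{\mathcal P}}

\title{A Counting Proof of the Equivalence between Seriation and 2-SUM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In seriation, one looks for an ordering of $n$ items in which similarity
decays with distance. Fogel, Jenatton, Bach and d'Aspremont proved that for
similarities built from unimodal data such orderings minimize the 2-SUM
objective, and that the converse holds when the decay is strict. We obtain
both statements from one counting identity, which writes 2-SUM as a sum over
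sets of at most four items. A correct ordering minimizes all the terms of
this sum at once. The argument uses neither unimodal data nor strictness, so
it shows that the solutions of 2-SUM on any permuted Robinson matrix are
exactly its Robinson orderings.
\end{abstract}

\maketitle

\section{Introduction}

We consider $n$ items and a symmetric matrix $A$ of similarities between
them. The {\em seriation} problem asks us to list the items so that the
entries of the reordered matrix never increase along a row or a column as one
leaves the diagonal. The {\em 2-SUM} problem asks for a list that minimizes
the sum, over all pairs of items, of similarity times squared distance in the
list. This note gives a short proof that the two problems have the same
solutions whenever the first one is feasible.

Seriation goes back to the dating of archeological deposits
\citep{Robi51,Kend71}, and \citet{Atki98} solve its noiseless version with a
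spectral method. By contrast, 2-SUM is NP-hard in general \citep{Geor97}. The
link between the two is due to \citet[Props.~2.11 and~2.12]{Foge15}. They
treat the matrices $A=C\circ C^T$, meaning
$A_{ij}=\sum_k\min\{C_{ik},C_{jk}\}$, where the rows of $C$ can be permuted to
make every column unimodal. For these, they show that every solution of
seriation solves 2-SUM, and that the converse holds if the similarities decay
strictly. Their proof decomposes $A$ into CUT matrices (which have a single
diagonal block of ones), solves 2-SUM on each block by an exchange argument
on variances, and uses a theorem of \citet{Kend71} to pass from orderings of
$A$ to orderings of $C$. The converse is a further induction on nested blocks.

\citet[Prop.~1]{Laur15} replaced the exchange argument by a very short one.
This gives the simplest earlier proof we know of, in which the decomposition,
Kendall's theorem and the separate argument for the converse all remain.
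By an induction with a long case analysis, they also proved the direct
implication for all Robinson matrices and all nondecreasing functions of the
distance \citep[Th.~4]{Laur15}. That theorem exhibits optimal solutions but
does not say whether there are others. For the 1-SUM problem, or minimum
linear arrangement, the case of binary Robinson matrices was treated earlier
by \citet{Safr06}.

We contribute a proof that handles both implications together and relies on
no outside result. Given a list, call the first and last members of a set of
items its {\em outer pair}. A list solves seriation exactly when the outer
pair of every set is a least similar pair of that set. On the other hand, the
2-SUM objective is a fixed positive combination of the outer similarities of
all sets of two, three or four items. The theorem follows by comparing terms.
There is no decomposition of $A$, no induction and no case analysis, and both
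the assumption $A=C\circ C^T$ and the strictness assumption disappear.

Counting on triples is a known idea. The distance between two items is one
plus the number of items between them, a fact that underlies the betweenness
formulation of 1-SUM in \citep{Capr11}. Sums over triples are also standard
measures of the quality of a seriation \citep{Hube01,Ghan19}; see
\citep{Hahs17} for their relation to linear criteria. Our step is to count
quadruples as well, which accounts for the squared distance, and to observe
that the resulting terms are still minimized simultaneously.

Section~\ref{s:ser} contains the whole proof. Section~\ref{s:ext} reads off
two more consequences of the same identity. The Appendix, which is
independent of the rest, shortens the proof of the theorem of Laurent and
Seminaroti for general functions of the distance.

\subsection*{Notation.}
Real symmetric matrices of size $n$ form the set $\symm_n$, and permutations
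of $[n]=\{1,\ldots,n\}$ form the set $\perm$. We view $\pi\in\perm$ as the
list $\pi(1),\ldots,\pi(n)$, so $\pi(i)$ is the item in position $i$ and
$\pi^{-1}(u)$ is the position of item $u$. The reordered matrix $A^\pi$ has
entries $A^\pi_{ij}=A_{\pi(i)\pi(j)}$; it is written $\Pi A\Pi^T$ in
\citep{Foge15}. The letter $S$ always denotes a subset of $[n]$ with at least
two items.

\section{Seriation, 2-SUM \& outer pairs}\label{s:ser}

For $A\in\symm_n$, the 2-SUM problem reads
\begin{equation}\label{eq:2sum}
\begin{array}{ll}
\mbox{minimize} & F(\pi)\triangleq\sum_{i<j}A_{\pi(i)\pi(j)}\,(j-i)^2\\
\mbox{subject to} & \pi\in\perm.
\end{array}
\end{equation}
We express seriation in terms of outer pairs, do the same for the objective
of~\eqref{eq:2sum}, and then compare.

\subsection{R-matrices \& outer pairs}
Two definitions are needed.

\begin{definition}{\bf (R-matrices)}\label{def:r}
A matrix $B\in\symm_n$ is a Robinson matrix, or R-matrix, when
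\begin{equation}\label{eq:r}
B_{ik}\leq\min\{B_{ij},B_{jk}\}\quad\mbox{for all }i<j<k.
\end{equation}
It is strict when all these inequalities are strict. A matrix $A$ is pre-R
when $A^\pi$ is an R-matrix for some $\pi\in\perm$.
\end{definition}

It is common to ask in addition that each diagonal entry be the largest in
its row. This property does not depend on the ordering, and every matrix
$C\circ C^T$ has it, so we can ignore the diagonal.

\begin{definition}{\bf (Outer pairs)}
Let $A\in\symm_n$ and $\pi\in\perm$. The outer pair of $S$ consists of the two
items of $S$ that come first and last in the list $\pi$. We write $e_\pi(S)$
for the entry of $A$ at this pair, and
\[
m(S)=\min\{A_{uv}:\ u,v\in S,\ u\neq v\}.
\]
\end{definition}

Thus $e_\pi(S)\geq m(S)$, and $m(S)$ does not depend on $\pi$. Seriation is
the case of equality.

\begin{lemma}\label{lem:outer}
If $A^\pi$ is an R-matrix, then $e_\pi(S)=m(S)$ for every $S$. Conversely, if
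$e_\pi(S)=m(S)$ whenever $|S|=3$, then $A^\pi$ is an R-matrix.
\end{lemma}
\begin{proof}
Let $B=A^\pi$. If the outer pair of $S$ has positions $i<l$, then any pair in
$S$ has positions $j,k$ with $i\leq j<k\leq l$, and \eqref{eq:r} gives
$B_{il}\leq B_{ik}\leq B_{jk}$. Conversely, for the set $S$ in positions
$i<j<k$, the equality $e_\pi(S)=m(S)$ is precisely~\eqref{eq:r}.
\end{proof}

\subsection{2-SUM as a sum over subsets}
The objective of~\eqref{eq:2sum} is made of the same quantities.

\begin{lemma}\label{lem:count}
For every $A\in\symm_n$ and $\pi\in\perm$,
\begin{equation}\label{eq:count}
F(\pi)=\sum_{|S|=2}e_\pi(S)+3\sum_{|S|=3}e_\pi(S)+2\sum_{|S|=4}e_\pi(S).
\end{equation}
\end{lemma}
\begin{proof}
Two items at distance $d$ in the list have $d-1$ items between them. They are
therefore the outer pair of one set of size two, $d-1$ sets of size three and
$\binom{d-1}{2}$ sets of size four. On the right of~\eqref{eq:count}, their
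similarity has coefficient $1+3(d-1)+(d-1)(d-2)=d^2$.
\end{proof}

\subsection{Ordering pre-R matrices}
Replacing $e_\pi$ by $m$ in~\eqref{eq:count} produces a number that depends
on $A$ alone,
\[
M(A)=\sum_{|S|=2}m(S)+3\sum_{|S|=3}m(S)+2\sum_{|S|=4}m(S),
\]
and the main result follows.

\begin{theorem}\label{th:main}
Let $A\in\symm_n$ and $\pi\in\perm$. Then $F(\pi)\geq M(A)$, with equality if
and only if $A^\pi$ is an R-matrix. In particular, when $A$ is pre-R, $\pi$
solves the 2-SUM problem~\eqref{eq:2sum} if and only if $A^\pi$ is an
R-matrix.
\end{theorem}
\begin{proof}
Since $e_\pi(S)\geq m(S)$, Lemma~\ref{lem:count} gives $F(\pi)\geq M(A)$, with
equality exactly when $e_\pi(S)=m(S)$ for all sets of size two, three and
four. By Lemma~\ref{lem:outer}, this happens exactly when $A^\pi$ is an
R-matrix. If $A$ is pre-R then the bound is attained, so the minimizers of
$F$ are the permutations that attain it.
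\end{proof}

It remains to translate this into the notation of \citet{Foge15}, whose
objective takes the positions $\sigma=\pi^{-1}$ as its variable and allows an
affine change of scale.

\begin{corollary}\label{cor:fogel}
Let $A\in\symm_n$ be pre-R, let $y_i=ai+b$ with $a,b\in\reals$ and $a\neq0$,
and let $\pi\in\perm$. Then $\sigma=\pi^{-1}$ minimizes
\[
\sum_{u,v=1}^nA_{uv}\,(y_{\sigma(u)}-y_{\sigma(v)})^2
\]
over $\perm$ if and only if $A^\pi$ is an R-matrix. If some reordering of $A$
is a strict R-matrix, the optimal list is unique up to reversal.
\end{corollary}
\begin{proof}
Substituting $u=\pi(i)$ and $v=\pi(j)$ turns the objective into $2a^2F(\pi)$,
so Theorem~\ref{th:main} applies. For the last claim, relabel the items so
that $A$ itself is a strict R-matrix. The only least similar pair of a triple
$u<v<w$ is then $\{u,w\}$, so by Lemma~\ref{lem:outer} an optimal list places
$v$ between $u$ and $w$. Any three consecutive entries of the list are thus
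monotone, and so is the whole list.
\end{proof}

For $A=C\circ C^T$, the ``if'' part of Corollary~\ref{cor:fogel} is
\citep[Prop.~2.11]{Foge15}. The ``only if'' part is
\citep[Prop.~2.12]{Foge15} with its strictness assumption removed. The
corollary also covers matrices that have no CUT decomposition. For example,
take $n=4$, $A_{14}=A_{41}=0$ and all other entries equal to one. This
R-matrix violates the inequality $A_{14}+A_{23}\geq A_{13}+A_{24}$, which
holds for every conic combination of CUT matrices. Here
$M(A)=5+3\cdot2+2\cdot0=11$, and the identity has cost $3\cdot1+2\cdot4=11$.

\section{Approximate solutions \& $p$-SUM}\label{s:ext}

The proof compares two sums term by term, so it also says something about
nearly optimal lists and about other exponents.

\subsection{Approximate solutions}
Relaxations of 2-SUM usually return suboptimal permutations. The optimality
gap of such a permutation bounds its total violation of the
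constraints~\eqref{eq:r}.

\begin{proposition}
If $A\in\symm_n$ is pre-R, then every $\pi\in\perm$ satisfies
\[
\sum_{i<j<k}\max\bigl\{0,\ A^\pi_{ik}-\min\{A^\pi_{ij},A^\pi_{jk}\}\bigr\}
\leq\frac13\Bigl(F(\pi)-\min_{\tau\in\perm}F(\tau)\Bigr).
\]
\end{proposition}
\begin{proof}
The left side is $\sum_{|S|=3}(e_\pi(S)-m(S))$ and the minimum of $F$ is
$M(A)$. Subtract $M(A)$ from~\eqref{eq:count} and drop the nonnegative terms
with $|S|\neq3$.
\end{proof}

\subsection{Other exponents}
The $p$-SUM problem is~\eqref{eq:2sum} with $(j-i)^p$ in place of $(j-i)^2$.

\begin{proposition}
Let $A\in\symm_n$ be pre-R and let $p\geq1$ be an integer. Then $\pi$ solves
$p$-SUM if and only if $A^\pi$ is an R-matrix.
\end{proposition}
\begin{proof}
Let $c_k$ count the maps from $[p]$ to $\{0,\ldots,k\}$ that take each of the
values $1,\ldots,k$. Sorting the maps from $[p]$ to $\{0,\ldots,d-1\}$ by
their set of nonzero values gives $d^p=\sum_{k\geq0}c_k\binom{d-1}{k}$. Two
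items at distance $d$ are the outer pair of $\binom{d-1}{k}$ sets of size
$k+2$, so the objective equals $\sum_Sc_{|S|-2}\,e_\pi(S)$. All these
coefficients are nonnegative, and triples have coefficient $c_1=2^p-1>0$. By
Lemma~\ref{lem:outer}, the lower bound $\sum_Sc_{|S|-2}\,m(S)$ is attained
exactly when $A^\pi$ is an R-matrix.
\end{proof}

\section{Appendix}

A nondecreasing function of $d$ need not be a nonnegative combination of the
$\binom{d-1}{k}$, so the count above does not reach every weight covered by
\citet{Laur15}. We give a short proof of their theorem here. The reduction to
bands and the induction that deletes the last item are theirs. We replace
their construction in four cases by a grouping of positions into residue
classes.

\begin{proposition}{\bf \citep[Th.~4]{Laur15}}
Let $A\in\symm_n$ be an R-matrix and let $\phi$ be a nondecreasing real
function on $\{1,\ldots,n-1\}$. Then the identity minimizes
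$\sum_{i<j}A_{\pi(i)\pi(j)}\,\phi(j-i)$ over $\pi\in\perm$.
\end{proposition}
\begin{proof}
Put $W_d(\pi)=\sum_{0<j-i\leq d}A_{\pi(i)\pi(j)}$. The objective equals
\[
\phi(n-1)\sum_{u<v}A_{uv}-\sum_{d=1}^{n-2}\bigl(\phi(d+1)-\phi(d)\bigr)W_d(\pi),
\]
so it suffices to show that the identity maximizes each $W_d$. Fix $d\geq1$
and use induction on $n$. If $n\leq d+1$, then $W_d$ is constant. Otherwise,
let $k$ be the position of item $n$ in $\pi$, and let $\pi'$ be the list with
this item deleted. The deletion shortens by one the distance of each pair
that straddles $k$, hence
\begin{equation}\label{eq:delete}
W_d(\pi)-W_d(\pi')=\sum_{i:\ 0<|i-k|\leq d}A_{\pi(i),n}
\;-\sum_{i:\ i<k<i+d+1}A_{\pi(i),\pi(i+d+1)},
\end{equation}
where all positions are restricted to $[n]$.

Group the positions in the first sum by their residue modulo $d+1$. The
residue of $k$ does not occur. The other $d$ residues all do, since $k$ lies
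in some interval of $d+1$ positions inside $[n]$. Each group is a single
position or a pair $\{i,i+d+1\}$, and these pairs are exactly the ones in the
second sum. A group holding one item $v$ contributes $A_{vn}$
to~\eqref{eq:delete}. A group holding two items $u<v$ contributes
$A_{un}+A_{vn}-A_{uv}\leq A_{vn}$, by~\eqref{eq:r} for $u<v<n$. So
\eqref{eq:delete} is at most a sum of entries $A_{vn}$ over $d$ distinct items
$v<n$. Since $A_{1n}\leq\cdots\leq A_{n-1,n}$, we get
\[
W_d(\pi)\leq W_d(\pi')+\sum_{v=n-d}^{n-1}A_{vn},
\]
with equality when $\pi$ is the identity. The induction hypothesis, applied to
the leading principal submatrix of size $n-1$, completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Atkins et~al.(1998)]{Atki98}
J.~E. Atkins, E.~G. Boman and B.~Hendrickson.
A spectral algorithm for seriation and the consecutive ones problem.
{\em SIAM J. Comput.} 28(1), 297--310, 1998.

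\bibitem[Caprara et~al.(2011)]{Capr11}
A.~Caprara, M.~Oswald, G.~Reinelt, R.~Schwarz and E.~Traversi.
Optimal linear arrangements using betweenness variables.
{\em Math. Program. Comput.} 3(3), 261--280, 2011.

\bibitem[Fogel et~al.(2015)]{Foge15}
F.~Fogel, R.~Jenatton, F.~Bach and A.~d'Aspremont.
Convex relaxations for permutation problems.
{\em SIAM J. Matrix Anal. Appl.} 36(4), 1465--1488, 2015.
First posted in 2013 as arXiv:1306.4805; we follow the numbering of the
February 2015 arXiv version.

\bibitem[George and Pothen(1997)]{Geor97}
A.~George and A.~Pothen.
An analysis of spectral envelope reduction via quadratic assignment problems.
{\em SIAM J. Matrix Anal. Appl.} 18(3), 706--732, 1997.

\bibitem[Ghandehari and Janssen(2018)]{Ghan19}
M.~Ghandehari and J.~Janssen.
An optimization parameter for seriation of noisy data.
arXiv:1803.10354, 2018.

\bibitem[Hahsler(2017)]{Hahs17}
M.~Hahsler.
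An experimental comparison of seriation methods for one-mode two-way data.
{\em European J. Oper. Res.} 257(1), 133--143, 2017.

\bibitem[Hubert et~al.(2001)]{Hube01}
L.~Hubert, P.~Arabie and J.~Meulman.
{\em Combinatorial Data Analysis: Optimization by Dynamic Programming.}
SIAM, 2001.

\bibitem[Kendall(1971)]{Kend71}
D.~G. Kendall.
Abundance matrices and seriation in archaeology.
{\em Z. Wahrscheinlichkeitstheorie verw. Geb.} 17, 104--112, 1971.

\bibitem[Laurent and Seminaroti(2015)]{Laur15}
M.~Laurent and M.~Seminaroti.
The quadratic assignment problem is easy for Robinsonian matrices with
Toeplitz structure.
{\em Oper. Res. Lett.} 43(1), 103--109, 2015.
We follow the numbering of arXiv:1407.2801.

\bibitem[Robinson(1951)]{Robi51}
W.~S. Robinson.
A method for chronologically ordering archaeological deposits.
{\em American Antiquity} 16(4), 293--301, 1951.

\bibitem[Safro(2006)]{Safr06}
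I.~Safro.
The minimum linear arrangement problem on proper interval graphs.
arXiv:cs/0608008, 2006.

\end{thebibliography}

\end{document}
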